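\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs,hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\title{Reading from Both Ends: Double Covers of Boxes\\ at Almost the Price of a Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct, for every $d$, a collection of at most $(1+28/d)2^d$ proper sub-boxes that covers each point of $\{0,1,2\}^d$ exactly twice. This lowers the leading constant to $1$, from the value $41/32$ of Charton, Ellenberg, Wagner and Williamson and the later values $8/7$ and $10/9$ of White. A smaller constant would disprove the conjecture that $2^d$ boxes are always needed, which we do not settle. Our covers use only five of the six possible sides, and we show that the smallest cover with this property has $2^d+\Theta(2^d/d)$ boxes. We also improve the general lower bound by a factor tending to $6$, and prove an inequality that White observed in his constructions.
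\end{abstract}

\section{Introduction}

In this paper we show that covering a high dimensional box exactly twice need cost hardly more than covering it exactly once.

A \emph{discrete box} is a product $A=A_1\times\dots\times A_d$ of finite sets of size at least two. A \emph{proper sub-box} is a product $B=B_1\times\dots\times B_d$ whose \emph{sides} satisfy $\emptyset\neq B_i\subset A_i$ and $B_i\ne A_i$ for all $i$. Alon, Bohman, Holzman and Kleitman~\cite{abhk} proved that a partition of $A$ into proper sub-boxes has at least $2^d$ parts. A \emph{double cover} is a multiset of proper sub-boxes containing each point of $A$ exactly twice. The following is the twofold case of a question of Leader, Mili\'cevi\'c and Tan.

\begin{question}[\cite{lmt}, see also \cite{bllw,patternboost}]\label{que:main}
Does every double cover of a $d$-dimensional discrete box have at least $2^d$ members?
\end{question}

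Write $f(d)$ for the smallest size of a double cover of $\{0,1,2\}^d$. Charton, Ellenberg, Wagner and Williamson~\cite{patternboost} used their search method PatternBoost to find a cover with $41$ boxes in dimension five. They deduced that $f(d)\le\frac{41}{32}2^d$ for $d\geq5$, and raised the problem of reducing the constant. Our main result, Theorem~\ref{thm:main}, is that
\[
f(d)\le\Bigl(1+\frac{28}{d}\Bigr)2^d\qquad\text{for all }d\ge1.
\]

To see where the saving comes from, imagine laying two partitions with $2^d$ parts on top of each other. Sometimes a box of the first agrees with a box of the second except in one coordinate, where they have different one-point sides. These two boxes can be fused into a single proper box. We would like almost every box to have such a partner. The tool we use is a partition that sorts a word $x\in\{0,1,2\}^d$ by reading it from both ends. The position where the two readings meet is chosen by a checksum of what has been read. This sounds circular, but we will see that every word has exactly one consistent meeting position.

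We do not answer Question~\ref{que:main}. If the answer is yes, as White~\cite{white} conjectures for $\{0,1,2\}^d$, then our bound determines $f(d)$ asymptotically. Section~\ref{sec:lower} contains the lower bounds that we can prove. None of the proofs needs a computer.

\subsection*{Related works}

\emph{Double covers} with $11$ and $21$ boxes in dimensions three and four were found by Buci\'c, Lidick\'y, Long and Wagner~\cite{bllw}. The closest work to ours, and the source of the best earlier bounds we know, is that of White~\cite{white}. He proves
\[
\frac{2^{d+1}}{d+1}\le f(d)\le\Bigl(\frac87+o(1)\Bigr)2^d,
\]
and reports a five-dimensional configuration that gives the constant $10/9$. He notes that his constants have the form $S/(S-1)$, which points towards $1$, but his examples stop at $S=10$. Step~5 below uses his way of lifting a partial double cover to higher dimensions, and Proposition~\ref{prop:general} refines his argument modulo four. If points only have to be covered at least once, then $2(3/2)^d$ boxes suffice~\cite{bj,kw}.

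\emph{Codes for asymmetric errors} supply several ingredients. Our checksum is that of Varshamov and Tenengolts~\cite{vt}, and Lemma~\ref{lem:partition} is close in spirit to Levenshtein's proof~\cite{lev} that their codes correct a deletion. The recursion in Step~5 is analysed like the semi-direct sum of Cooper, Ellis and Kahng~\cite{cek}, whose sphere-covering bound appears in Appendix~\ref{app:five}.

\emph{Partitions into exactly $2^d$ boxes} have been studied through their connection with cube tilings. The move of gluing two boxes and cutting their union in another way is standard there, see~\cite{kis}. The alternating sign rule in Step~1 is familiar from the Klee--Minty cube~\cite{km}.

\section{A simple illustrative case: one star}\label{sec:star}

From now on we call our alphabet $T=\{0,+,-\}$, and treat the two signs as the numbers $\pm1$. A \emph{box} is a proper sub-box of a power of $T$. We identify sets with their indicator functions, so a double cover of a set $U$ is a multiset of boxes with sum $2U$. We write $[k]=\{1,\dots,k\}$.

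In one dimension we have the two partitions
\[
\{0,+\}+\{-\}=T=\{0,-\}+\{+\}.
\]
Let us pass from the first to the second in $k$ coordinates, one coordinate at a time. For $0\le s\le k$, $j\in[k]$ and $S\subset T$, put
\[
C_s=\{0,-\}^s\times\{0,+\}^{k-s},\qquad D_j(S)=\{0,-\}^{j-1}\times S\times\{0,+\}^{k-j}.
\]
Then $C_{j-1}+D_j(\{-\})=C_j+D_j(\{+\})$. Adding these equations gives
\[
C_0+\sum_{j=1}^kD_j(\{-\})=C_k+\sum_{j=1}^kD_j(\{+\}).
\]
The $k+1$ boxes on the left are disjoint, since the position of the last minus sign tells them apart. Let $U$ be their union. Adding the two sides and fusing the boxes in pairs, we get
\[
2U=C_0+C_k+\sum_{j=1}^kD_j(\{+,-\}).
\]
So a set that we covered once with $k+1$ boxes can be covered twice with $k+2$. We think of this configuration as a star, with centre $C_0$ and one leaf in each direction.

One star accounts for only $k+1$ of the $2^k$ boxes that a partition of $T^k$ needs. We would like to fit on the order of $2^k/k$ large stars into a single partition, without increasing its number of parts. This is the task of the next section.

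\section{Many stars in one partition}\label{sec:construction}

Fix an integer $k\ge2$. We call a subset $O\subseteq[k]$ a \emph{pattern}, and say that it is even or odd according to its size. The pattern of a box in our partitions will record which of its sides have one point.

\subsection*{Step 1: Read the word from both ends}

For a pattern $O$ and $j\in[k]$, define two signs
\[
\ell_j(O)=(-1)^{|\{i\in O\,:\,i<j\}|},\qquad r_j(O)=-(-1)^{|\{i\in O\,:\,i>j\}|}.
\]
For a \emph{cut} $s\in\{0,1,\dots,k\}$, let $Q(O,s)$ be the box with sides
\[
Q(O,s)_j=\begin{cases}\{\tau_j\}&\text{if }j\in O,\\ T\setminus\{\tau_j\}&\text{if }j\notin O,\end{cases}
\qquad\text{where}\quad
\tau_j=\begin{cases}\ell_j(O)&\text{if }j\le s,\\ r_j(O)&\text{if }j>s.\end{cases}
\]
Note that the side $\{0\}$ never occurs.

A point $x\in T^k$ lies in $Q(O,s)$ exactly when $O=\{j:x_j=\tau_j\}$. Given $x$ and $s$, this condition decides whether $j\in O$ successively for $j=1,2,\dots,s$, because $\ell_j$ depends only on the earlier decisions. In the same way it decides whether $j\in O$ successively for $j=k,k-1,\dots,s+1$. Hence there is exactly one pattern $O$ with $x\in Q(O,s)$. We denote it by $O_s(x)$.

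Moving the cut by one place changes very little.

\begin{lemma}\label{lem:move}
Let $j\in[k]$, let $E\subseteq[k]\setminus\{j\}$, and put $E'=E\cup\{j\}$.
\begin{enumerate}
\item[(a)] We have $Q(E,j-1)+Q(E',j-1)=Q(E,j)+Q(E',j)$.
\item[(b)] If $E$ is odd, then $Q(E,j-1)=Q(E,j)$ and $Q(E',j-1)=Q(E',j)$.
\item[(c)] If $E$ is even, then $Q(E',j-1)+Q(E',j)$ is a single box, whose $j$-th side is $\{+,-\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the four boxes in (a). In a coordinate $i<j$ they all use the sign $\ell_i(E)=\ell_i(E')$, and in a coordinate $i>j$ they all use $r_i(E)=r_i(E')$. So they agree outside coordinate $j$. Put $\ell=\ell_j(E)=\ell_j(E')$ and $r=r_j(E)=r_j(E')$. Their $j$-th sides are, in order,
\[
T\setminus\{r\},\qquad\{r\},\qquad T\setminus\{\ell\},\qquad\{\ell\}.
\]
This proves (a). Since $\ell r=-(-1)^{|E|}$, we have $\ell=r$ when $E$ is odd and $\ell=-r$ when $E$ is even, which proves (b) and (c).
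\end{proof}

\subsection*{Step 2: Let a checksum choose the cut}

Write $\sigma(O)=\sum_{j\in O}j$, and give each pair $(O,s)$ the label
\[
\lambda(O,s)=\begin{cases}\sigma(O)+s&\text{if $O$ is even},\\ \sigma(O)-s-1&\text{if $O$ is odd}.\end{cases}
\]
Let $c$ be a residue modulo $k+1$. For each pattern $O$ there is exactly one cut $s_c(O)$ whose label is congruent to $c$. Put
\[
P_c(O)=Q(O,s_c(O)).
\]
Different patterns now use different cuts, but the boxes still fit together.

\begin{lemma}\label{lem:partition}
For every residue $c$, the $2^k$ boxes $P_c(O)$, $O\subseteq[k]$, partition $T^k$.
\end{lemma}

\begin{proof}
Fix $x\in T^k$, and write $O_s=O_s(x)$ and $\lambda_s=\lambda(O_s,s)$. The number of patterns $O$ with $x\in P_c(O)$ equals the number of cuts $s$ with $\lambda_s\equiv c\pmod{k+1}$. It is therefore enough to show that $\lambda_0,\dots,\lambda_k$ are $k+1$ consecutive integers in some order.

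Let $j\in[k]$, and apply Lemma~\ref{lem:move} with $E=O_{j-1}\setminus\{j\}$. By (a), the pattern $O_j$ is $E$ or $E\cup\{j\}$. By (b), it can differ from $O_{j-1}$ only if $E$ is even. Define
\[
u_s=\begin{cases}\sigma(O_s)&\text{if $O_s$ is even},\\ \sigma(O_s)-s-1&\text{if $O_s$ is odd}.\end{cases}
\]
There are four possible transitions:
\begin{center}
\begin{tabular}{llll}
\toprule
$O_{j-1}$&$O_j$&$u_{j-1}$&$u_j$\\
\midrule
$O$, even&$O$, even&$\sigma(O)$&$\sigma(O)$\\
$E\cup\{j\}$, odd&$E$, even&$\sigma(E)$&$\sigma(E)$\\
$O$, odd&$O$, odd&$\sigma(O)-j$&$\sigma(O)-j-1$\\
$E$, even&$E\cup\{j\}$, odd&$\sigma(E)$&$\sigma(E)-1$\\
\bottomrule
\end{tabular}
\end{center}
We claim that $\{\lambda_0,\dots,\lambda_j\}=\{u_j,u_j+1,\dots,u_j+j\}$ for $0\le j\le k$. This holds for $j=0$, as $\lambda_0=u_0$. Suppose it holds for $j-1$. If $O_j$ is even, then $u_j=u_{j-1}$ and $\lambda_j=u_j+j$, so the new label extends the interval by one at the top. If $O_j$ is odd, then $\lambda_j=u_j=u_{j-1}-1$, so it extends the interval by one at the bottom. This proves the claim, and the case $j=k$ gives the lemma.
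\end{proof}

\subsection*{Step 3: Find the stars}

Keep $c$ fixed. Call $O$ a \emph{centre} if it is even and $\sigma(O)\equiv c\pmod{k+1}$. Its \emph{star} consists of $O$ and the patterns $O\cup\{j\}$ with $j\notin O$, so it has $k-|O|+1$ members.

Stars with different centres are disjoint. Indeed, the centre is the only even member of its star. Moreover, if $O\cup\{j\}=O'\cup\{j'\}$ for centres $O,O'$ with $j\notin O$ and $j'\notin O'$, then comparing checksums gives $j\equiv j'\pmod{k+1}$. Thus $j=j'$ and $O=O'$.

\begin{lemma}\label{lem:star}
Let $O$ be a centre, and let $U_O$ be the union of the $k-|O|+1$ boxes $P_c(O')$ with $O'$ in its star. Then $U_O$ has a double cover by $k-|O|+2$ boxes, none of which has a side $\{0\}$.
\end{lemma}

\begin{proof}
We have $\lambda(O,0)=\sigma(O)$, and $\lambda(O\cup\{j\},j-1)=\sigma(O)$ for $j\notin O$. Hence $s_c(O)=0$ and $s_c(O\cup\{j\})=j-1$. The corresponding boxes are disjoint by Lemma~\ref{lem:partition}, so
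\begin{equation}\label{eq:first}
U_O=Q(O,0)+\sum_{j\notin O}Q(O\cup\{j\},j-1).
\end{equation}
For $j\in O$, Lemma~\ref{lem:move}(b) with the odd set $E=O\setminus\{j\}$ gives $Q(O,j-1)-Q(O,j)=0$. For $j\notin O$, Lemma~\ref{lem:move}(a) with $E=O$ gives
\[
Q(O,j-1)-Q(O,j)=Q(O\cup\{j\},j)-Q(O\cup\{j\},j-1).
\]
Summing over all $j\in[k]$ and substituting in~\eqref{eq:first}, we obtain
\begin{equation}\label{eq:second}
U_O=Q(O,k)+\sum_{j\notin O}Q(O\cup\{j\},j).
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} gives
\[
2U_O=Q(O,0)+Q(O,k)+\sum_{j\notin O}\bigl(Q(O\cup\{j\},j-1)+Q(O\cup\{j\},j)\bigr).
\]
Since $O$ is even, each bracket is a single box by Lemma~\ref{lem:move}(c).
\end{proof}

The star of Section~\ref{sec:star} is the case $O=\emptyset$. Appendix~\ref{app:example} lists the whole partition, with its stars, for $k=4$ and $c=0$.

\subsection*{Step 4: Count the stars}

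Let $e_c$ be the number of centres for the residue $c$, and let $g_c$ be the total number of patterns in their stars. Every even pattern is a centre for exactly one residue. There are $2^{k-1}$ even patterns, and as $k\ge2$, each $j\in[k]$ is missing from $2^{k-2}$ of them. Therefore
\begin{equation}\label{eq:counts}
\sum_c e_c=2^{k-1},\qquad\sum_c g_c=\sum_{O\text{ even}}(k-|O|+1)=(k+2)2^{k-2}.
\end{equation}
On average, then, the stars contain more than a quarter of the boxes of the partition, and covering them a second time costs only $2^{k-1}/(k+1)$ extra boxes.

\subsection*{Step 5: Repeat on what is left}

Let $h(d)$ be the smallest size of a double cover of $T^d$ in which no box has a side $\{0\}$. The products of the sets $\{0,+\}$ and $\{-\}$ form a partition $\mathcal R_d$ of $T^d$ into $2^d$ boxes. Taking it twice shows that $h(d)\le2^{d+1}$.

Let $n\ge1$, and fix a residue $c$. We build a double cover of $T^k\times T^n$ from two kinds of boxes.
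\begin{enumerate}
\item Lemma~\ref{lem:star} gives $g_c+e_c$ boxes that cover the union $U$ of the sets $U_O$ exactly twice. We multiply each of them by every box of $\mathcal R_n$. The products cover $U\times T^n$ exactly twice.
\item The $2^k-g_c$ boxes $P_c(O)$ whose patterns lie in no star partition $T^k\setminus U$. We multiply each of them by every box of a cover attaining $h(n)$. The products cover $(T^k\setminus U)\times T^n$ exactly twice.
\end{enumerate}
All these products are proper and avoid the side $\{0\}$. Hence
\[
h(k+n)\le(g_c+e_c)2^n+(2^k-g_c)h(n).
\]
In terms of the relative excess $\varepsilon(d)=h(d)/2^d-1$, this says that
\[
\varepsilon(k+n)\le\frac{e_c}{2^k}+\Bigl(1-\frac{g_c}{2^k}\Bigr)\varepsilon(n).
\]
Averaging over the $k+1$ residues and using~\eqref{eq:counts}, we arrive at
\begin{equation}\label{eq:recursion}
\varepsilon(k+n)\le\frac1{2(k+1)}+\frac{3k+2}{4k+4}\,\varepsilon(n)\qquad(k\ge2,\ n\ge1).
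\end{equation}
The coefficient of $\varepsilon(n)$ stays below $3/4$ however large $k$ is. We can therefore take $k$ proportional to the dimension, and this gives our main result.

\begin{theorem}\label{thm:main}
For every $d\ge1$, the box $\{0,1,2\}^d$ has a double cover by at most
\[
\Bigl(1+\frac{28}{d}\Bigr)2^d
\]
proper sub-boxes, none of which has a side $\{0\}$. Every $d$-dimensional discrete box with all $|A_i|\ge3$ also has a double cover of at most this size.
\end{theorem}

\begin{proof}
We prove $\varepsilon(d)\le28/d$ by induction. For $d\le28$ it follows from $\varepsilon(d)\le1$. For $d>28$, put $k=\lfloor d/8\rfloor\ge3$ and $n=d-k$. Then $k+1>d/8$ and $7d/8\le n<d$, so~\eqref{eq:recursion} gives
\[
\varepsilon(d)\le\frac4d+\frac34\cdot\frac{28}{n}\le\frac4d+\frac{24}d=\frac{28}d.
\]
For the last statement, choose surjections $A_i\to T$ and replace every side by its preimage. The preimages are nonempty proper subsets, and each point is still covered exactly twice.
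\end{proof}

\subsection*{Discussion}

We have not tried to optimize the constant $28$, and in small dimensions the stated bound is weaker than those of~\cite{patternboost,white}. The factor $1+28/d$ is below $41/32$ for $d\ge100$, below $8/7$ for $d\ge197$, and below $10/9$ for $d\ge253$.

Multiplying a double cover by a two-part partition of $T$ shows that $f(d+1)\le2f(d)$. So the ratios $f(d)/2^d$ are non-increasing, and Theorem~\ref{thm:main} shows that their limit is at most $1$. The conjecture that $f(d)\ge2^d$ for all $d$ is thus equivalent to the statement that this limit equals $1$.

\section{Hard and easy lower bounds}\label{sec:lower}

How much room is left? For covers like ours there is a short answer. The alphabet $T$ has six nonempty proper subsets, and we have used only five of them. Under such a restriction Question~\ref{que:main} has a positive answer, with something to spare.

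\begin{proposition}\label{prop:five}
Consider a double cover of $T^d$ such that, for each coordinate $i$, some nonempty proper subset of $T$ never occurs as the $i$-th side of a box. Then the cover has at least $\bigl(1+\frac2{d+4}\bigr)2^d$ boxes.
\end{proposition}

The proof is in Appendix~\ref{app:five}. Together with Theorem~\ref{thm:main}, it shows that the smallest cover in this class has $2^d+\Theta(2^d/d)$ boxes. Any improvement to the leading term of our bound, or to the order of its error term, must use all six sides in some coordinate.

White's constructions start from boxes whose sides all have two elements. He observed that such configurations always seem to need more than $2^k$ boxes in dimension $k$, verified this in several cases, and left the general statement open~\cite[Section~8]{white}. An exception would have been a route to a negative answer to Question~\ref{que:main}. In Appendix~\ref{app:wall} we show that there is none.

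\begin{proposition}\label{prop:wall}
Let $k\geq1$. Suppose that $S\ge1$ boxes in $T^k$, all of whose sides have two elements, cover each point zero or two times, and that $N$ further boxes partition the uncovered points. Then $S+N\ge2^k+1$.
\end{proposition}

Unrestricted covers seem much harder. Here we only improve White's bound $2^{d+1}/(d+1)$ by a factor tending to $6$, see Appendix~\ref{app:general}.

\begin{proposition}\label{prop:general}
For every $d\ge1$ we have $f(d)\ge\dfrac{12}{d+11}\,2^d$.
\end{proposition}

\section{Concluding remarks}

We have shown that
\[
\frac{12}{d+11}\le\frac{f(d)}{2^d}\le1+\frac{28}d .
\]
The upper bound comes from a partition with the minimum number of parts, in which a constant proportion of the parts can be covered a second time almost for free. The main open problem is still whether $f(d)\ge2^d$. A more modest question is whether using all six sides allows a double cover with at most $2^d+o(2^d/d)$ boxes. It would also be interesting to know whether $d\,\varepsilon(d)$ converges. Our results place its limit points between $2$ and $28$.

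\appendix

\section{A proof of the lower bound for covers that omit a side}\label{app:five}

\begin{proof}[Proof of Proposition~\ref{prop:five}]
Let $m$ be the number of boxes. We use induction on $d$, starting from the one-point space $T^0$, where $m=2\ge3/2$. Suppose first that a two-element set $\{v,w\}$ never occurs in some coordinate $i$. Then no box meets both of the slices $x_i=v$ and $x_i=w$. Each slice inherits a double cover satisfying the hypothesis, so $m\ge2\bigl(1+\frac2{d+3}\bigr)2^{d-1}$, which is enough.

Otherwise every coordinate omits a one-element set. After permuting the symbols in each coordinate, we may assume that this set is $\{0\}$. For a box $B$ of the cover, let $I(B)=\{i:0\notin B_i\}$, and let $y(B)$ be the number of its sides equal to $\{+,-\}$. Define $\alpha,\beta:T\to\mathbb Z$ by
\[
\alpha(0)=-1,\quad\alpha(\pm)=1,\qquad\beta(0)=1,\quad\beta(\pm)=0.
\]
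Their sums over the relevant sets are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
\toprule
&$\{+\}$&$\{-\}$&$\{+,-\}$&$\{0,+\}$&$\{0,-\}$&$T$\\
\midrule
$\alpha$&1&1&2&0&0&1\\
$\beta$&0&0&0&1&1&1\\
\bottomrule
\end{tabular}
\end{center}
For $I\subseteq[d]$, put $\varphi_I(x)=\prod_{i\in I}\alpha(x_i)\prod_{i\notin I}\beta(x_i)$. Its sum over $T^d$ is $1$. Its sum over $B$ is $2^{y(B)}$ if $I(B)=I$, and $0$ otherwise. As each point is covered twice,
\[
\sum_{B\,:\,I(B)=I}2^{y(B)}=2.
\]
So the boxes with $I(B)=I$ are either two boxes with $y(B)=0$, or one box with $y(B)=1$. Let $\mathcal D$ be the family of sets $I$ of the first kind. Then $m=2^d+|\mathcal D|$.

Suppose $I\notin\mathcal D$, and let $i\in I$ be the coordinate in which its unique box has side $\{+,-\}$. We claim that $I\setminus\{i\}\in\mathcal D$. In $\varphi_I$, replace the factor $\alpha(x_i)$ by the indicator of $x_i=+$. The new function still has sum $1$ over $T^d$, so its sums over the boxes add up to $2$. Only boxes with $I(B)=I$ or $I(B)=I\setminus\{i\}$ can contribute, and the unique box with $I(B)=I$ contributes $1$. If $I\setminus\{i\}\notin\mathcal D$, then its unique box has a side $\{+,-\}$ in a coordinate of $I\setminus\{i\}$, and contributes $0$ or $2$. The total would be odd, and this contradiction proves the claim.

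We finish with the asymmetric sphere-covering argument of~\cite{cek}. Give each $I\subseteq[d]$ the weight $1/(d-|I|+2)$. A set $D$ and its $d-|D|$ supersets of size $|D|+1$ have total weight
\[
\frac1{d-|D|+2}+\frac{d-|D|}{d-|D|+1}\le1.
\]
By the claim, as $D$ ranges over $\mathcal D$ these sets include every subset of $[d]$. By convexity,
\[
|\mathcal D|\ge\sum_{I\subseteq[d]}\frac1{d-|I|+2}\ge\frac{2^d}{d/2+2}=\frac{2}{d+4}\,2^d.\qedhere
\]
\end{proof}

\section{A proof of the inequality observed by White}\label{app:wall}

Following~\cite{abhk}, we test boxes against products of sets of odd size. A \emph{test set} is a product $R=R_1\times\dots\times R_k$ in which each $R_i$ is a single point or all of $T$. Let $t(R)$ be the number of factors equal to $T$. The new point here is to use only the test sets with $t(R)$ even.

\begin{proof}[Proof of Proposition~\ref{prop:wall}]
Let $U$ be the set covered twice by the $S$ boxes, so $|U|=S2^{k-1}$. There are $4^k$ test sets, and $\sum_R(-1)^{t(R)}=(3-1)^k$. Hence $(4^k+2^k)/2$ of them have $t(R)$ even. Discard those that are single points of $U$. The number that remain is
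\[
\frac{4^k+2^k}2-S2^{k-1}=(2^k+1-S)2^{k-1}.
\]

For each remaining $R$, the number $|R\setminus U|$ is odd. This is clear if $t(R)=0$. If $t(R)\ge2$, then each of the $S$ boxes meets $R$ in $0$ or $2^{t(R)}$ points. So $2|R\cap U|$ is divisible by four, while $|R|$ is odd. It follows that each remaining $R$ meets one of the $N$ further boxes in an odd number of points.

Let $B$ be one of these $N$ boxes. Any two two-element subsets of $T$ intersect, and $B$ is disjoint from the first $S\ge1$ boxes, so $B$ has a one-point side. In each coordinate there are exactly two choices of $R_i$ with $|B_i\cap R_i|$ odd. If $|B_i|=2$ they are the two points of $B_i$, and if $|B_i|=1$ they are $B_i$ and $T$. So $B$ has odd intersection with exactly $2^k$ test sets. Switching the choice at a fixed one-point side changes the parity of $t(R)$, so exactly $2^{k-1}$ of them have $t(R)$ even. Therefore $N2^{k-1}\ge(2^k+1-S)2^{k-1}$.
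\end{proof}

\section{A proof of the general lower bound}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Fix a double cover of $T^d$ with $m$ boxes. For a test set $R\subseteq T^d$, let $X$ and $Y$ be the numbers of boxes that meet $R$ in exactly one and exactly two points. We claim that
\begin{equation}\label{eq:XY}
\frac X2+\frac Y3\ge1.
\end{equation}
Every nonzero intersection size is a power of two, and the sizes add up to $2|R|$. Thus $X+2Y\equiv2\pmod4$, as in~\cite{white}. So either $X\ge2$, or $X=0$ and $Y$ is odd. It remains to exclude $X=0$, $Y=1$. In that case, take the box meeting $R$ in two points, and fix the coordinate in which these points differ, to obtain a slice $R'$ of $R$ containing just one of them. For every other box $B$, the size $|B\cap R|$ is divisible by four, and $|B\cap R'|$ is zero, the same, or half as large. Hence the intersection sizes with $R'$ have an odd sum. But their sum is $2|R'|$, and this proves~\eqref{eq:XY}.

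Put $u=1/(d+6)$ and $\rho=(1+3u)/(1-u)=(d+9)/(d+5)$. Choose the factors of $R$ independently, taking $T$ with probability $(1+3u)/4$ and each single point with probability $(1-u)/4$. A one-point side meets $R_i$ with probability $(1+u)/2$. A two-point side meets it in one point with probability $(1-u)/2$, and in two points with probability $(1+3u)/4$. So for a box $B$ with $j$ two-point sides,
\[
p_j:=\mathbb P(|B\cap R|=1)=2^{-d}(1+u)^{d-j}(1-u)^j,\qquad\mathbb P(|B\cap R|=2)=\frac{j\rho}2\,p_j.
\]
With $z=2u(j+3)$ we have $p_j\le2^{-d}e^{u(d-2j)}=2^{-d}e^{1-z}$. Since $\rho\ge1$ and $ze^{1-z}\le1$, the contribution of $B$ to the expectation of $X/2+Y/3$ is
\[
\Bigl(\frac12+\frac{j\rho}6\Bigr)p_j\le\frac{\rho(j+3)}6\,p_j\le\frac{\rho}{12u}\,2^{-d}=\frac{(d+6)(d+9)}{12(d+5)}\,2^{-d}\le\frac{d+11}{12}\,2^{-d}.
\]
Taking expectations in~\eqref{eq:XY} gives $1\le m(d+11)2^{-d}/12$.
\end{proof}

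\section{The partition and its stars in dimension four}\label{app:example}

The table shows the construction for $k=4$ and $c=0$. We abbreviate the sides as $a=\{0,+\}$, $b=\{0,-\}$ and $y=\{+,-\}$, and write $+$ and $-$ for the one-point sides. The sixteen boxes of the middle column partition $T^4$. Within each star, the boxes on the right add up to twice the boxes in the middle.

\begin{center}
\begin{tabular}{lll}
\toprule
Centre&Boxes of the partition&Double cover of their union\\
\midrule
$\emptyset$&$(a,a,a,a)$&$(a,a,a,a)$, $(b,b,b,b)$\\
&$(-,a,a,a)$&$(y,a,a,a)$\\
&$(b,-,a,a)$&$(b,y,a,a)$\\
&$(b,b,-,a)$&$(b,b,y,a)$\\
&$(b,b,b,-)$&$(b,b,b,y)$\\
\midrule
$\{1,4\}$&$(+,b,b,-)$&$(+,b,b,-)$, $(+,a,a,-)$\\
&$(+,+,b,-)$&$(+,y,b,-)$\\
&$(+,a,+,-)$&$(+,a,y,-)$\\
\midrule
$\{2,3\}$&$(a,+,-,a)$&$(a,+,-,a)$, $(b,+,-,b)$\\
&$(-,+,-,a)$&$(y,+,-,a)$\\
&$(b,+,-,-)$&$(b,+,-,y)$\\
\midrule
$\{1,2,3,4\}$&$(+,-,+,-)$&$(+,-,+,-)$, twice\\
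\midrule
in no star&$(+,-,a,a)$, $(+,b,-,a)$&\\
&$(b,+,a,-)$, $(b,b,+,-)$&\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
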